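# The Dimension of the Window Governs Empirical Entropy Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The empirical-entropy theorem recovers the entropy of an ergodic source on $\mathbb Z^d$ from the frequencies of cubic patterns at $n^d$ positions, as long as the patterns carry somewhat fewer than $\log n^d$ bits. We ask whether the exponent $d$ belongs to the sample or to the window. Consider growing digit-restricted (Cantor-type) windows $F$ of dimension $s>0$, a finite alphabet $\mathcal A$, and overlapping frequency counts. We prove that the empirical entropy per site is consistent for all ergodic sources if and only if $|\mathcal A|^{|F|}\le n^{s+o(1)}$. The criterion is unchanged for the class of tail-trivial sources. For Bernoulli sources the exponent is $d$, and the empirical-entropy theorem holds for all window shapes simultaneously. The difference between the two exponents also gives a short proof of Kalikow's theorem that the $T,T^{-1}$ transformation is not Bernoulli.

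## 1. INTRODUCTION

The entropy of an ergodic source can be estimated by counting patterns in a single sample, even when the patterns grow with the sample. In one dimension this goes back to Ornstein and Weiss [13]; see [15, Theorem II.3.5] and [5]. Krüger, Montúfar, Seiler and Siegmund-Schultze [8] proved it on $\mathbb Z^d$ and used it to construct universally typical sets. They read an $n$-cube through cubic windows of side $k\to\infty$, under the condition
$$k^d(h+\alpha)\le \log n^d ,$$
where $h$ is the entropy rate and $\alpha>0$. The right-hand side looks like a mere counting limit, since $n^d$ observations cannot display more than $\log n^d$ bits.

Both the sample and the window are $d$-dimensional here, so the condition does not show which of them is responsible for the exponent. To find out, we keep the sample and replace the window by a set of smaller dimension, such as a line segment, a Sierpiński carpet or a Cantor set. The number of observations is still $n^d$. How large may the window be?

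For digit-restricted windows of dimension $s>0$, we show that the threshold valid for all ergodic sources is $\log n^s$. Take, for example, binary sequences and the $N$-point approximation of the middle-thirds Cantor set. This window admits $2^N$ patterns, but consistency for all ergodic sources requires, and is ensured by, a sample of length $3^{N-o(N)}$. Assuming a zero-one law on the tail field does not help. Assuming that the source is Bernoulli does: then length $2^{N-o(N)}$ suffices, and this remains true for windows of arbitrary shape inside the sample.

Entropy along sparse sets was introduced by Kushnirenko [9]. Föllmer and Ort [6] and Brettschneider [3] proved Shannon–McMillan theorems along surfaces and curves. Rudolph and Weiss [14] showed that completely positive entropy makes entropy nearly additive on sets whose points are all far apart. These results concern the true distribution of a window. Marton and Shields [10] studied empirical distributions of growing intervals under mixing assumptions. We know of no earlier determination of the sample size needed for windows of lower dimension, and of no earlier empirical-entropy theorem uniform over all shapes.

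Our lower bound adapts the codebook argument of [12] and [5]. Our counterexamples are modelled on random walk in random scenery. Cantor-like sets of times on which a walk is injective also occur in Austin's work [1], which builds on Kalikow's [7].

## 2. SETTINGS

Let $\mathcal A$ be a finite alphabet with $|\mathcal A|\ge2$, and let $\Sigma=\mathcal A^{\mathbb Z^d}$. We write $\sigma_vx(u)=x(u+v)$ and $\Lambda_n=\{0,\dots,n-1\}^d$. Logarithms are dyadic, and $|u|$ is the maximum norm.

A *source* is a stationary probability measure $\mu$ on $\Sigma$. It is *tail-trivial* if every event that is unaffected by changing finitely many symbols has probability $0$ or $1$. Such sources are mixing, hence ergodic. A source is *Bernoulli* if it is the law of a field $X(v)=\Phi(\sigma_vU)$, with $U$ an i.i.d. field and $\Phi$ measurable. Every finite-valued factor of a Bernoulli shift is of this form.

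A *window* is a finite nonempty set $F\subset\mathbb Z^d$, and $\mu^F$ denotes the marginal of $\mu$ on $\mathcal A^F$. General windows do not tile the lattice, so we count overlapping patterns, whereas the entropy theorem of [8] counts non-overlapping ones. The *empirical distribution* is
$$\tilde\mu_x^{F,n}(a)=n^{-d}\,\#\{v\in\Lambda_n:(\sigma_vx)|_F=a\},\qquad a\in\mathcal A^F .$$

Fix an integer $b\ge2$ and nonempty digit sets $D_0,D_1,\ldots\subset\Lambda_b$. Put
$$F_{i,j}=\sum_{l=i}^{j-1}b^lD_l,\qquad F_j=F_{0,j}\subset\Lambda_{b^j},\qquad N_j=|F_j|,$$
with $F_{j,j}=\{0\}$. We call $(F_j)$ a sequence of *digit windows of dimension $s$* if
$$\lim_{j\to\infty}\frac{\log N_j}{\log b^j}=s>0 .$$
Every $s\in(0,d]$ occurs, and $D_l=\Lambda_b$ gives cubes.

For $i\le j$, the window $F_j$ is the disjoint union of the $N_j/N_i$ translates $F_i+u$, $u\in F_{i,j}$. Hence $h_j=H(\mu^{F_j})/N_j$ decreases to a limit $h_F(\mu)$, the *entropy along the windows*. For cubes this is the entropy rate. The information per site is
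$$I_j(x)=-N_j^{-1}\log\mu^{F_j}(x|_{F_j}).$$

Let $M_nf=n^{-d}\sum_{v\in\Lambda_n}f\circ\sigma_v$. For ergodic $\mu$ and integrable $f$, the ergodic theorem gives $M_nf\to\mathbb Ef$ almost surely. For $u\in\Lambda_n$ and $f\ge0$ we have
$$M_n(f\circ\sigma_u)\le2^dM_{2n}f,\tag{1}$$
$$|M_n(f\circ\sigma_u)-M_nf|\le2d\,\|f\|_\infty|u|/n.\tag{2}$$

If $q\ge0$ has total mass at most one and $p$ is a probability distribution, then
$$H(p)\le-\sum_ap(a)\log q(a),\tag{3}$$
$$p\{a:\log(q(a)/p(a))>t\}\le2^{-t}.\tag{4}$$
The second bound is Barron's inequality [2]. Integrating it gives $\mathbb E_p\log^+(q/p)\le2$.

We also use McDiarmid's inequality [11]. If a function $f$ of independent variables changes by at most $c_k$ when the $k$-th variable is changed, then
$$\mathbb P(|f-\mathbb Ef|>t)\le2\exp\Big(-2t^2\Big/\sum_kc_k^2\Big).$$

## 3. RESULTS

The question of the introduction has the following answer.

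**Theorem 3.1 (The two thresholds).** *Let $(F_j)$ be digit windows of dimension $s>0$. Let $j_n\to\infty$ with $b^{j_n}\le n$, and put*
$$c=\limsup_{n\to\infty}\frac{N_{j_n}\log|\mathcal A|}{\log n}.$$
*Consider the assertion*
$$\lim_{n\to\infty}\frac1{N_{j_n}}H\big(\tilde\mu_x^{F_{j_n},n}\big)=h_F(\mu)\qquad\mu\text{-almost surely.}\tag{5}$$

*a) It holds for all ergodic sources if and only if $c\le s$.*

*b) It holds for all tail-trivial sources if and only if $c\le s$.*

*c) It holds for all Bernoulli sources if and only if $c\le d$.*

This can be read in terms of the typical sets of [8]. Collect the arrays whose empirical entropy per site, measured through $F_{j_n}$, is at most $h_0$. For $c\le s$, these sets eventually contain almost every sample of any ergodic source with $h_F<h_0$, and eventually exclude almost every sample when $h_F>h_0$. For $c>s$, the proof shows that the second property fails for some $h_0$.

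Theorem 3.1 rests on three further theorems and a lemma. An ergodic source need not satisfy an ergodic theorem with constant limit along the windows $F_j$. The lemma replaces the Shannon–McMillan–Breiman theorem by a statement averaged over all positions in the sample. Put
$$\delta(\theta)=\liminf_{i\to\infty}\mathbb E(I_i-\theta)^+ ,$$
which is a $1$-Lipschitz function of $\theta$.

**Lemma 3.2 (Averaging lemma).** *Let $\mu$ be ergodic, let $\theta\ge0$, and let $k_n\to\infty$ with $b^{k_n}=o(n)$. Then almost surely*
$$M_nI_{k_n}\to h_F(\mu),\qquad \limsup_nM_n(I_{k_n}-\theta)^+\le\delta(\theta).$$
*Moreover $\delta(\log|\mathcal A|)=0$. If $\mu$ is mixing, then $\delta(\theta)=(h_F(\mu)-\theta)^+$.*

**Proof.** Let $A_{i,j}f$ be the mean of $f\circ\sigma_u$ over $u\in F_{i,j}$, so that $A_{j,k}A_{i,j}=A_{i,k}$. Put $\Delta_l=A_{l,l+1}I_l-I_{l+1}$.

We have $N_{l+1}\Delta_l=\log(\mu^{F_{l+1}}/q)$, where $q$ is the product of the marginals on the translates of $F_l$ that make up $F_{l+1}$. By (4), $\mathbb E\Delta_l^-\le2/N_{l+1}$. Therefore
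$$\mathbb E|\Delta_l|\le h_l-h_{l+1}+4/N_{l+1}.$$
The right-hand side is summable, so $G_i=\sum_{l\ge i}|\Delta_l|$ satisfies $\mathbb EG_i\to0$.

Induction on $k$ gives $I_k=A_{i,k}I_i-\sum_{l=i}^{k-1}A_{l+1,k}\Delta_l$. With $R_{i,k}=\sum_{l=i}^{k-1}A_{l+1,k}|\Delta_l|$ it follows, using convexity for the second bound, that
$$|I_k-A_{i,k}I_i|\le R_{i,k},\qquad (I_k-\theta)^+\le A_{i,k}(I_i-\theta)^++R_{i,k}.\tag{6}$$

Fix $i$. For large $n$, (1) gives $M_nR_{i,k_n}\le2^dM_{2n}G_i$, which tends to $2^d\mathbb EG_i$ almost surely. The functions $f=I_i$ and $f=(I_i-\theta)^+$ are essentially bounded, so (2) gives $M_nA_{i,k_n}f\to\mathbb Ef$ almost surely. Apply $M_n$ to (6), let $n\to\infty$, and then let $i\to\infty$. This proves the first two claims.

Taking $q$ uniform in (4) gives $\mathbb E(I_i-\log|\mathcal A|)^+\le2/N_i$, so $\delta(\log|\mathcal A|)=0$.

If $\mu$ is mixing, the variance of $A_{i,k}I_i$ tends to zero as $k\to\infty$, because this is an average over a growing number of distinct translates. Since $\mathbb ER_{i,k}\le\mathbb EG_i$, (6) shows that $I_k\to h_F(\mu)$ in $L^1$. ∎

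In the next theorem the exponent $s$ arises as follows. The largest digit window that fits in the sample has about $n^s$ sites. If the sample could be described by a library much smaller than $n^s$, with short code words, then this large window could be compressed below its entropy.

**Theorem 3.3 (Empirical-entropy theorem for digit windows).** *Let $\mu$ be ergodic and let $(F_j)$ be digit windows of dimension $s>0$. Let $\theta>0$ and $j_n\to\infty$ satisfy $\limsup_n\theta N_{j_n}/\log n\le s$. Then almost surely*
$$h_F(\mu)-\delta(\theta)\le\liminf_n\frac{H(\tilde\mu_x^{F_{j_n},n})}{N_{j_n}}\le\limsup_n\frac{H(\tilde\mu_x^{F_{j_n},n})}{N_{j_n}}\le h_F(\mu).$$
*The left-hand side equals $h_F(\mu)$ if $\theta=\log|\mathcal A|$. It equals $\min\{h_F(\mu),\theta\}$ if $\mu$ is mixing.*

For mixing sources, (5) therefore holds whenever $N_{j_n}(h_F(\mu)+\alpha)\le\log n^s$ for some $\alpha>0$. The lower bound is nearly attained at every entropy level.

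**Theorem 3.4 (Sources that display only $\log n^s$ bits).** *Let $(F_j)$ be digit windows of dimension $s>0$, let $0<h\le\log|\mathcal A|$, and let $\varepsilon>0$. There is a tail-trivial source $\mu$ with $h-\varepsilon\le h_F(\mu)\le h$ such that, almost surely,*
$$H(\tilde\mu_x^{F_j,n})\le(s+o(1))\log n+\varepsilon N_j$$
*as $n\to\infty$, uniformly over all $j$ with $b^j\le n$.*

For Bernoulli sources the counting limit is the only obstruction. No structure is required of the window, and it may even be chosen after looking at the sample.

**Theorem 3.5 (All windows at once).** *If $\mu$ is Bernoulli, then almost surely*
$$\max_{\emptyset\ne F\subset\Lambda_n}\frac1{|F|}\Big|H(\tilde\mu_x^{F,n})-\min\{H(\mu^F),\log n^d\}\Big|\longrightarrow0 .$$

This is a necessary condition for the Bernoulli property, and it can be tested on a classical example. Let $(S_v)_{v\in\mathbb Z}$ be a two-sided simple random walk with $S_0=0$, and let $(\xi(z))_{z\in\mathbb Z}$ be independent fair bits, independent of $S$. The $T,T^{-1}$ transformation shifts the steps of the walk together with the scenery $\xi$ as seen from the walker. For each $R\ge1$ it has the finite-valued factor
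$$Y_R(v)=\big(\xi(S_v),\dots,\xi(S_v+R-1)\big).$$

**Corollary 3.6.** *For large $R$, the conclusion of Theorem 3.5 fails for the law of $Y_R$. In particular, the $T,T^{-1}$ transformation is not Bernoulli.*

The last assertion is due to Kalikow [7], who proved the stronger statement that the transformation is not loosely Bernoulli. The proof below uses neither the very weak Bernoulli property nor Ornstein's theory.

## 4. PROOFS

**Proof of Theorem 3.3.** Write $j=j_n$, $N=N_j$ and $\tilde\mu=\tilde\mu_x^{F_j,n}$. The hypothesis gives $N=O(\log n)$ and hence $b^j=(\log n)^{O(1)}$. By (3) we have $H(\tilde\mu)/N\le M_nI_j$, so the upper bound follows from Lemma 3.2.

Fix $0<\theta'<\theta$, and choose $s'<s$ such that $\theta'N\le s'\log n$ for large $n$. Let $J=J_n$ be the largest integer with $b^J\le n/\log n$. Then $J\ge j$ for large $n$, and $N_J=n^{s+o(1)}$.

*No small table compresses the large window.* A *table* consists of a set $L\subset\mathcal A^{F_j}$ with $|L|\le n^{s'}$ and a function $\ell:L\to\{0,\dots,\lceil\theta'N\rceil\}$ with $\sum_{a\in L}2^{-\ell(a)}\le1$. The number of tables is at most
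$$\big(1+|\mathcal A|^N(\theta'N+2)\big)^{n^{s'}}=2^{O(n^{s'}\log n)}.$$
For each table put
$$q(a)=\tfrac13\big(\mu^{F_j}(a)+|\mathcal A|^{-N}+\mathbf 1_L(a)2^{-\ell(a)}\big),\qquad g(x)=-N^{-1}\log q(x|_{F_j}).$$
Then $q$ has mass at most one, and $0\le g\le\log|\mathcal A|+2$.

Apply (4) to the product of copies of $q$ over the translates of $F_j$ that make up $F_J$. This gives
$$\mu\{I_J>A_{j,J}g+1/\log n\}\le2^{-N_J/\log n}.$$
Since $s'<s$, this bound remains summable in $n$ after multiplication by the number of tables and by the $n^d$ translations in $\Lambda_n$. By the Borel–Cantelli lemma and (2), almost surely, for all large $n$ and all tables,
$$M_nI_J\le M_nA_{j,J}g+1/\log n\le M_ng+O(1/\log n).\tag{7}$$

*The table of the sample.* Take $L=\{a:\tilde\mu(a)\ge2^{-\theta'N}\}$ and $\ell(a)=\lceil-\log\tilde\mu(a)\rceil$. This is a table. For $a\in L$ we have $-\log q(a)\le-\log\tilde\mu(a)+3$. For $a\notin L$ we have $\theta'N<-\log\tilde\mu(a)$, and so
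$$-\log q(a)\le-\log\mu^{F_j}(a)+2\le-\log\tilde\mu(a)+\big(-\log\mu^{F_j}(a)-\theta'N\big)^++2 .$$
Averaging with respect to $\tilde\mu$ yields
$$M_ng\le H(\tilde\mu)/N+M_n(I_j-\theta')^++3/N .$$

Combine this with (7), and apply Lemma 3.2 to $(J_n)$ and to $(j_n)$. We obtain $\liminf H(\tilde\mu)/N\ge h_F(\mu)-\delta(\theta')$ almost surely. Now let $\theta'\uparrow\theta$ along a sequence. The two special cases follow from the values of $\delta$ in Lemma 3.2. ∎

**Proof of Theorem 3.4.** Each site will copy its symbol from a random library. The address it uses is almost injective on the windows, yet takes only $n^{s+o(1)}$ values on $\Lambda_n$. The construction depends on a large integer $i$. Constants $C$ do not depend on $i$.

*Construction.* For $r\ge1$ let $B_r=N_l$, where $l$ is least with $b^l\ge2^{r+2}$. A cube of side $2^{r+2}$ meets at most $2^d$ cubes of the grid of mesh $b^l$. It therefore contains at most $2^dB_r$ points of any $F_j$. Put
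$$\kappa_r=\lceil\log(r^2B_r)\rceil,\qquad\kappa_0=0 .$$
This sequence is nondecreasing, and $\kappa_r=(s+o(1))r$. Define the groups
$$\Gamma_i=(\mathbb Z/2)^{\kappa_i},\qquad\Gamma_r=(\mathbb Z/2)^{\kappa_r-\kappa_{r-1}}\quad(r>i),\qquad\Gamma=\bigoplus_{r\ge i}\Gamma_r .$$

For $r\ge i$ and $w\in\mathbb Z^d$, take independent variables $U_{r,w}$, uniform on $[0,1]$, and $\eta_{r,w}$, uniform on $\Gamma_r$. We call these the *base variables*. They form an i.i.d. field in $w$, on which $\sigma_v$ also acts.

Let $m_r(v)$ be the point of $v+\Lambda_{2^r}$ at which $U_{r,\cdot}$ is smallest. This is the min-hash rule of [4]. Put $\lambda_r(v)=\eta_{r,m_r(v)}$ and $\lambda=(\lambda_r)_{r\ge i}$.

The function $m_r$ is constant on a cube of side $k$ if the minimum over the union of the corresponding boxes lies in their intersection. For $2k\le2^r$ this has probability at least $((2^r-k)/(2^r+k))^d$. Hence, for all $k$,
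$$\mathbb P(m_r\text{ is not constant on }v+\Lambda_k)\le2dk2^{-r}.\tag{8}$$
Let $T_k$ be the largest $r\ge i$ for which $m_r$ is not constant on $\Lambda_k$, with $T_k=0$ if there is none. Then
$$\mathbb P(T_k\ge r)\le4dk2^{-\max\{r,i\}}\qquad(r\ge1).\tag{9}$$
In particular $\lambda(v)-\lambda(0)\in\Gamma$ almost surely. Define the *address*
$$\phi(v)=\big(m_i(v)-v,\ \lambda(v)-\lambda(0)\big)\in\Lambda_{2^i}\times\Gamma .$$

Let $\xi$ be an i.i.d. $\mathcal A$-valued field on $\Lambda_{2^i}\times\Gamma$ with one-site entropy $h$, independent of the base variables. Let $\mu$ be the law of $X(v)=\xi(\phi(v))$. We have
$$\phi(v+u)=(\phi\circ\sigma_v)(u)+\big(0,\lambda(v)-\lambda(0)\big),\tag{10}$$
where $\phi\circ\sigma_v$ is the address computed from the shifted base variables. The law of $\xi$ is invariant under translations of $\Gamma$, so $\mu$ is stationary.

*Entropy along the windows.* Clearly $h_F(\mu)\le h$. Let $u\ne v$, and put $r=\max\{i,\lfloor\log|u-v|\rfloor\}$. The equality $\phi(u)=\phi(v)$ forces $m_i(u)\ne m_i(v)$. For $i<t\le r$ we always have $m_t(u)\ne m_t(v)$, because the two boxes are disjoint. Conditioning on the variables $U$ therefore gives
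$$\mathbb P(\phi(u)=\phi(v))\le2^{-\kappa_r}.$$
For fixed $u\in F_j$, at most $2^dB_r$ points $v\in F_j$ give the same value of $r$. Thus
$$\sum_{v\in F_j\setminus\{u\}}\mathbb P(\phi(u)=\phi(v))\le2^d\sum_{r\ge i}r^{-2}\le\frac{2^d}{i-1}.$$
Conditioning on $\phi$, we find
$$H(\mu^{F_j})\ge h\,\mathbb E|\phi(F_j)|\ge hN_j\Big(1-\frac{2^d}{i-1}\Big).$$
Hence $h_F(\mu)\ge h-\varepsilon$ for large $i$.

*Relative addresses have small entropy.* Put
$$Z_j=\phi|_{F_j},\qquad W_{l,a}=\lambda(b^la)-\lambda(0)\quad(a\in D_l).$$
By (9), $\mathbb ET_k\le C\log(2k)$. By (3) with $q(t)=2^{-t-1}$, we have $H(T_k)\le\mathbb ET_k+1$. Given $T_{b^{l+1}}=t$, the variable $W_{l,a}$ has at most $2^{\kappa_t}\le2^{Ct}$ values. Consequently
$$H(W_{l,a})\le C(l+1).$$

Let $p=\lfloor i/(2\log b)\rfloor$ and $T=T_{b^p}$. Then $b^p\le2^{i/2}$, so (9) gives $\mathbb ET\le Ci2^{-i/2}$. If $T=0$, then $Z_p$ is determined by $m_i(0)\in\Lambda_{2^i}$. If $T=t\ge i$, then $Z_p$ has at most $2^{N_p(di+\kappa_t)}\le2^{CN_pt}$ values. Hence
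$$H(Z_p)\le\mathbb ET+1+di+CN_p\,\mathbb ET .$$

Write $\iota(Y)$ for the information of a discrete random variable $Y$, so that $\mathbb E\iota(Y)=H(Y)$. Define
$$\Psi=\frac{\iota(Z_p)}{N_p}+\sum_{l\ge p}\frac1{N_{l+1}}\sum_{a\in D_l}\iota(W_{l,a}).$$
The preceding estimates give
$$\mathbb E\Psi\le Ci\big(N_p^{-1}+2^{-i/2}\big)+C\sum_{l\ge p}\frac{l+1}{N_l}.$$
This tends to zero as $i\to\infty$, because $N_l$ grows exponentially. We fix $i$ so large that also $2^d\mathbb E\Psi<\varepsilon$.

*Empirical entropy.* Freeze the base variables and $\xi$. Let $V$ be uniform on $\Lambda_n$, and let $H_V$ denote entropy with respect to $V$. By (10), the pattern $(\sigma_VX)|_{F_j}$ is determined by $\lambda(V)-\lambda(0)$ and $Z_j\circ\sigma_V$.

The first of these has at most $2^{\kappa_{T_n}}$ values. By (9) and the Borel–Cantelli lemma, almost surely $T_{2^k}\le k+2\log k$ for all large $k$. Since $T_n$ is nondecreasing in $n$,
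$$H_V(\lambda(V)-\lambda(0))\le(s+o(1))\log n .$$

For the second, let $j\ge p$. A point of $F_{p,j}$ is reached from $0$ by adding its digits one at a time, starting with the highest. So $Z_j$ is determined by

- the $N_j/N_p$ variables $Z_p\circ\sigma_u$ with $u\in F_{p,j}$;
- the variables $W_{l,a}\circ\sigma_u$ with $p\le l<j$, $a\in D_l$ and $u\in F_{l+1,j}$, where $|F_{l+1,j}|=N_j/N_{l+1}$.

If $b^j\le n$, all these $u$ lie in $\Lambda_n$. Subadditivity of $H_V$, together with (3) and (1), gives
$$H_V(Z_j\circ\sigma_V)\le N_j\,2^dM_{2n}\Psi .$$
By the ergodic theorem for the base variables, almost surely $2^dM_{2n}\Psi<\varepsilon$ for all large $n$. This proves the asserted bound for $j\ge p$. For $j<p$ the empirical entropy is bounded by a constant.

*Tail triviality.* Let $E\subset\Sigma$ be a tail event, let $Q=\{v:|v|\le k\}$, and let $a\in\mathcal A^Q$. For $r>i$ define
$$X_r(v)=\xi\Big(m_i(v)-v,\ \lambda_i(v),\dots,\lambda_r(v),\ (\lambda_t(v)-\lambda_t(0))_{t>r}\Big).$$
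This field also has law $\mu$, since we have only translated $\xi$ by an element of $\Gamma$ that is independent of $\xi$.

Let $\omega$ be the finite family of base variables with level $t\le r$ and site $w\in Q+\Lambda_{2^r}$. Let $\mathcal G$ be generated by $\xi$ and all other base variables. Only finitely many symbols of $X_r$ depend on $\omega$, so $\{X_r\in E\}\in\mathcal G$.

For $v\in Q$ put
$$X'(v)=\xi\big(m_i(v)-v,\lambda_i(v),\dots,\lambda_r(v),0,0,\dots\big).$$
By (8), $\mathbb P(X'\ne X_r|_Q)\to0$ as $r\to\infty$. Since $X'$ is a function of $(\omega,\xi)$,
$$\mathbb P(X'=a\mid\mathcal G)=\mathbb P(X'=a\mid\xi)=:f_r .$$

Compute the variance of $f_r$ using two independent copies of $\omega$. If the two copies read $\xi$ at disjoint sets of addresses, their contribution to the covariance vanishes. Each vector $(\lambda_i(v),\dots,\lambda_r(v))$ is uniform on $2^{\kappa_r}$ values, so $\operatorname{Var}f_r\le|Q|^22^{-\kappa_r}$. With $[a]$ denoting the cylinder set of $a$, we obtain
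$$|\mu([a]\cap E)-\mu([a])\mu(E)|\le2\,\mathbb P(X'\ne X_r|_Q)+|Q|2^{-\kappa_r/2}\longrightarrow0 .$$
Thus $E$ is independent of every cylinder set, and $\mu(E)\in\{0,1\}$. ∎

**Proof of Theorem 3.5.** Let $X(v)=\Phi(\sigma_vU)$ have law $\mu$.

*Reduction to finite range.* Let $0<\beta<2^{-d-3}$. Choose $\Phi_0$ depending on finitely many coordinates, with $\mathbb P(\Phi_0\ne\Phi)\le\beta$. In the field $\Phi_0(\sigma_vU)$, replace each symbol independently, with probability $\beta$, by a uniformly random one. Call the result $Y$ and its law $\nu$. Then $Y$ is a finite-range function of i.i.d. site variables, and $\mathbb P(X(0)\ne Y(0))\le2\beta$.

Let $\psi(t)=H(t,1-t)+t\log|\mathcal A|$. Fano's inequality, applied at each site, gives
$$|H(\mu^F)-H(\nu^F)|\le|F|\,\psi(2\beta).$$
By (1) and the ergodic theorem, almost surely for large $n$, the fields $X$ and $Y$ disagree on at most a fraction $2^{d+2}\beta$ of each cube $u+\Lambda_n$ with $u\in\Lambda_n$. Write $\tilde\nu=\tilde\mu_Y^{F,n}$. Fano's inequality now gives
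$$|H(\tilde\mu_X^{F,n})-H(\tilde\nu)|\le|F|\,\psi(2^{d+2}\beta)\qquad\text{for all }F\subset\Lambda_n .$$
As $\beta$ is arbitrary, it suffices to prove the theorem for $\nu$. Fix $0<\varepsilon<1/3$. Implied constants below may depend on $\nu$ and $\varepsilon$, but not on $F$ or $n$.

*Typical sets for all shapes.* Conditionally on $U$, the symbols of $Y$ are independent, and every letter has probability at least $\beta/|\mathcal A|$. So changing one symbol of $a$ changes $\log\nu^F(a)$ by at most $\log(|\mathcal A|/\beta)$. The pattern $Y|_F$ depends on $O(|F|)$ site variables, each of which influences $O(1)$ symbols. By McDiarmid's inequality there is a $k_0$ such that
$$\mathcal T_F=\{a:|-\log\nu^F(a)-H(\nu^F)|\le\varepsilon|F|\}$$
satisfies $\nu^F(\mathcal T_F)\ge1-\varepsilon$ whenever $|F|\ge k_0$. We may assume that $1/k_0\le\varepsilon$ and $2^{-\varepsilon k_0}\le\varepsilon$.

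*Uniform control of frequencies.* If $\varepsilon|F|>\log n^d$, the expression in the theorem is at most $\varepsilon$, since both quantities being compared lie in $[0,\log n^d]$. There remain $2^{O(\log^2n)}$ windows $F\subset\Lambda_n$, all with $|F|=O(\log n)$.

For $E\subset\mathcal A^F$, the frequency $\tilde\nu(E)$ has mean $\nu^F(E)$. It depends on $O(n^d)$ site variables, each of which changes it by $O(n^{-d}\log n)$. Hence, for some $\gamma>0$,
$$\mathbb P\big(|\tilde\nu(E)-\nu^F(E)|>1/\log n\big)\le2\exp(-\gamma n^d/\log^4n).$$
Put $K_n=n^d/\log^6n$. For each $F$ there are at most $(|\mathcal A|^{|F|}+1)^{K_n}=2^{O(n^d/\log^5n)}$ sets $E$ with $|E|\le K_n$. By the Borel–Cantelli lemma, almost surely for large $n$ and all remaining $F$,
$$|\tilde\nu(E)-\nu^F(E)|\le1/\log n\qquad\text{whenever }|E|\le K_n\text{ or }E=\mathcal T_F.\tag{11}$$

*Comparison of entropies.* For $|F|<k_0$ the number of patterns is bounded, and (11) gives $H(\tilde\nu)-H(\nu^F)\to0$ uniformly. Let $|F|\ge k_0$, and let $n$ be large.

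We have $\log|\mathcal T_F|\le H(\nu^F)+\varepsilon|F|$, and (11) gives $\tilde\nu(\mathcal T_F)\ge1-2\varepsilon$. Therefore
$$H(\tilde\nu)\le1+H(\nu^F)+\varepsilon|F|+2\varepsilon|F|\log|\mathcal A|.$$
Together with $H(\tilde\nu)\le\log n^d$ and $1\le\varepsilon|F|$, this is the required upper bound.

For the lower bound put $t=\min\{H(\nu^F),\log n^d\}-2\varepsilon|F|$. We may assume $t>0$. The set $E=\{a:\tilde\nu(a)>2^{-t}\}$ has at most $2^t$ elements, and $2^t\le K_n$. Indeed, this is immediate if $2\varepsilon|F|\ge6\log\log n$, and otherwise $2^t\le|\mathcal A|^{|F|}=(\log n)^{O(1)}$.

Splitting $E$ according to membership in $\mathcal T_F$ gives
$$\nu^F(E)\le\varepsilon+2^{t}\,2^{-H(\nu^F)+\varepsilon|F|}\le2\varepsilon .$$
By (11), $\tilde\nu(E)\le3\varepsilon$. Thus
$$H(\tilde\nu)\ge(1-3\varepsilon)t\ge t-3\varepsilon|F|\log|\mathcal A|.$$
Letting $\varepsilon\to0$ along a sequence completes the proof. ∎

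**Proof of Corollary 3.6.** Let $\mu$ be the law of $Y_R$. Take $b=5$ and $D_l=\{0,1\}$, and use the dilated windows $P_j=R^2F_j$, which have $2^j$ points. All constants in this proof are absolute.

Fix $u\in P_j$ and $l<j$. There are $2^l$ points $v\in P_j$ whose highest digit differing from that of $u$ is the $l$-th. They satisfy $|u-v|\ge\frac34R^25^l$, and so
$$\mathbb P(|S_u-S_v|<R)\le CR|u-v|^{-1/2}\le C'5^{-l/2}.$$
Let $\rho(z)$ count the $u\in P_j$ with $z\in S_u+\Lambda_R$. Then $\sum_z\rho(z)=R2^j$. Since $2<\sqrt5$, we also have $\mathbb E\sum_z\rho(z)^2\le R2^j/\gamma$ for some $\gamma>0$. Conditioning on the walk and using the Cauchy–Schwarz inequality,
$$H(\mu^{P_j})\ge\mathbb E\,\#\{z:\rho(z)>0\}\ge\gamma R2^j .$$
Put $n=\lfloor2^{\gamma R2^j}\rfloor$. For large $j$ we have $P_j\subset\Lambda_n$ and $\min\{H(\mu^{P_j}),\log n\}=\log n$.

Now freeze $S$ and $\xi$, and let $V$ be uniform on $\Lambda_n$. The pattern at $V+P_j$ is determined by $S_V$ and the increments
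$$S_{V+u+R^25^l}-S_{V+u},\qquad l<j,\quad u\in R^2F_{l+1,j}.$$
Almost surely, $S_V$ has at most $n^{2/3}$ values for large $n$. Each increment has at most $2R^25^l+1$ values. Hence
$$H(\tilde\mu^{P_j,n}_{Y_R})\le\tfrac23\log n+\sum_{l<j}2^{j-l-1}\log(2R^25^l+1)\le\tfrac23\log n+C''2^j\log(2R).$$
If $\gamma R/3>C''\log(2R)+1$, the right-hand side is at most $\log n-|P_j|$ for large $j$. So the conclusion of Theorem 3.5 fails, and $Y_R$ is not a factor of a Bernoulli shift. ∎

**Proof of Theorem 3.1.** If $c\le s$, Theorem 3.3 with $\theta=\log|\mathcal A|$ gives (5) for every ergodic source, and hence for every tail-trivial one.

If $c>s$, choose $c'\in(s,c)$. For infinitely many $n$ we have $c'\log n\le N_{j_n}\log|\mathcal A|$. Take the source of Theorem 3.4 with $h=\log|\mathcal A|$ and $2\varepsilon<(1-s/c')\log|\mathcal A|$. Almost surely,
$$\liminf_n\frac{H(\tilde\mu_x^{F_{j_n},n})}{N_{j_n}}\le\frac s{c'}\log|\mathcal A|+\varepsilon<\log|\mathcal A|-\varepsilon\le h_F(\mu).$$
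This source is tail-trivial and therefore ergodic, which proves a) and b).

If $c\le d$, then $H(\mu^{F_{j_n}})\le(1+o(1))\log n^d$, and Theorem 3.5 gives (5) for every Bernoulli source. If $c>d$, then (5) fails for the uniform i.i.d. source, because the empirical entropy never exceeds $\log n^d$. This proves c). ∎

## 5. CONCLUSIONS

For digit windows of dimension $s>0$, a sample with $n^d$ positions is, in the worst ergodic case, worth $n^{s+o(1)}$ observations for estimating the empirical entropy per site. This is the number of sites of the largest such window that fits in the sample. Tail triviality does not improve the exponent. The full count $n^d$ is available for cubes, where $s=d$, and for Bernoulli sources with windows of any shape.

We have not characterized the sources that satisfy the conclusion of Theorem 3.5. Nor have we determined the threshold for general ergodic sources when the windows have no digit structure.
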